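# Multi-target covariance estimation in relative error: near-optimal sample size for every span of targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-target linear shrinkage has guarantees in Frobenius norm, but portfolios and beamformers need relative accuracy, $(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma$. We determine, up to logarithmic factors, how many observations this takes, for every set of targets and every positive definite $\Sigma$ in their span. For small fixed $\varepsilon$ the answer is $1+\lambda$, where the *leverage* $\lambda$ is the operator norm of the sum of squares of the targets, after they are whitened by $\Sigma$ and orthonormalized. A polynomial-time estimator achieves this under a fourth-moment bound on quadratic forms. It starts from any guess within a known factor $\kappa$ of $\Sigma$, and $\kappa$ enters only through logarithms. For Gaussian data we prove matching local lower bounds, and we attain the optimal excess variance of every minimum variance portfolio, with its exact leading constant, from the same sample size on. If $\Sigma$ is instead inverse Wishart around an unknown combination of the targets, with prior sample size at least proportional to the dimension plus the sample size, the method converges in relative error to the Bayes linear shrinkage estimator.

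## 1 Introduction and related work

Many uses of a covariance matrix $\Sigma$ go through its inverse: minimum variance portfolios, adaptive beamformers, weights in the generalized method of moments. An estimator must then be accurate in directions of small variance as well as in directions of large variance. The natural requirement is
$$(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma. \tag{1}$$
The sample covariance $S$ of $n$ observations in dimension $p$ meets it only when $n$ is large compared with $p$. For Gaussian data its portfolio has a relative excess variance of about $(p-1)/n$, which is the rule of Reed, Mallett and Brennan (1974).

Prior knowledge can be brought in through symmetric *targets* $T^{(1)},\dots,T^{(N)}$, with span $L$, and estimators of the form
$$\hat\Sigma=c_0S+\sum_{k=1}^Nc_kT^{(k)}.$$
Take two sectors of equal size. If $\Sigma$ is a multiple of the identity on each, two targets describe it, and a number of observations independent of $p$ gives (1). If $\Sigma$ is only block-diagonal, it takes about $p^2/4$ targets and of order $p$ observations. We ask how many observations are needed for an arbitrary set of targets.

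Ledoit and Wolf (2004) treat a single target. Several targets are used by Lancewicki and Aladjem (2014) and by Gray et al. (2018), and targets built from symmetries by Thornton (2026). Our starting point is Oriol (2024), who proves that an explicit multi-target estimator converges to its oracle in normalized Frobenius norm, under eighth moments and for $N=o(n)$. That paper tests the estimator on portfolios, finds that useless targets cost little in Frobenius loss, and leaves open how to design targets and choose their number. Frobenius convergence does not control a portfolio, however, and Section 4 shows that the two losses can price the same targets very differently.

The case $\Sigma\in L$ is the linear covariance model. Anderson (1973) showed that reweighted least squares is efficient in a fixed model as $n\to\infty$. The likelihood is not concave. Zwiernik, Uhler and Richards (2017) show that it is well behaved for $n\approx14p$, but their guarantee for the least squares starting point deteriorates polynomially with the condition number. For Toeplitz matrices, Eldar et al. (2020) bound the absolute spectral error and ask in their Section 2.5 about (1). Cheng, Chen and Song (2026) determine the optimal first-order beamforming loss and attain it on fixed compact parameter sets of a point-interferer model. We know of no result that gives the sample size for (1), or the sample size from which efficiency is possible, for a general span.

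We show that one number $\lambda=\lambda_L(\Sigma)$ governs both. It lies between $N/p$ and $\min(N,(p+1)/2)$. Suppose that $\Sigma\in L$, that $\Sigma$ is known up to a factor $\kappa$, and that $n$ exceeds $(1+\lambda)\log\kappa$ by a squared logarithm.

- Under a fourth-moment bound on quadratic forms, a polynomial-time estimator satisfies (1) with $\varepsilon$ of order $\sqrt{(1+\lambda)\log p/n}$ (Theorems 1 and 2).
- For Gaussian data, one linear combination of the targets gives every minimum variance portfolio a loss of at most about $2\lambda_L(\Sigma,v)/n$, where $\lambda_L(\Sigma,v)$ is a directional leverage (Theorem 3).
- For Gaussian data, the sample size and the rate are optimal up to logarithms, and the constant $2$ is optimal. These lower bounds hold in a neighbourhood of each $\Sigma$, for each $L$ (Theorem 4).

Theorem 5 covers an inverse Wishart model in which $\Sigma\notin L$ and $S$ must receive a positive weight.

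The estimator repeatedly lowers an upper confidence bound for $\Sigma$. Without structure, this idea is used by Kamath et al. (2019) for privacy and by Ostrovskii and Rudi (2019) for heavy tails. Like the latter, we use matrix truncation (Catoni 2012; Minsker 2018). Our leverage matrix also appears in the volumetric barrier for semidefinite programming (Anstreicher 2000), and the iterative refinement of leverage scores in Cohen et al. (2015) is related in spirit. The new difficulty is that the leverage at an intermediate bound can be of order $p$ even when $\lambda_L(\Sigma)\le2$. Lemma 3 and the potential argument for Theorem 1 overcome it.

Section 2 fixes notation and hypotheses. Section 3 defines the estimators and states the results, each with an outline of its proof. Section 4 computes the effect of several target sets, and Section 5 lists the limitations. Complete proofs are in the Appendix.

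## 2 Notation, definitions and hypotheses

**Notation 1 (Observations).** We observe centered vectors $x_1,\dots,x_n\in\mathbb R^p$, with $p\ge2$. The sample covariance of a set of observations is the average of their $x_ix_i^T$. The span $L$ of the targets has dimension $N\ge1$. The letters $C,c$ denote positive constants, absolute unless stated otherwise.

**Notation 2 (Norms).** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the unnormalized Frobenius norm. For $W\succ0$ and symmetric $A,B$, set
$$A_W=W^{-1/2}AW^{-1/2},\quad \langle A,B\rangle_W=\operatorname{Tr}(A_WB_W),\quad |A|_W=\|A_W\|_F,\quad \|A\|_W=\|A_W\|.$$
We call $W$ a *metric*, and write $\Pi_{L,W}$ for the orthogonal projection onto $L$ for $\langle\cdot,\cdot\rangle_W$. Condition (1) reads $\|\hat\Sigma-\Sigma\|_\Sigma\le\varepsilon$.

**Definition 1 (Leverage).** Let $(A_k)$ be an orthonormal basis of $L$ for $\langle\cdot,\cdot\rangle_W$. The leverage matrix and the leverage are
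$$M_L(W)=\sum_kA_kW^{-1}A_k,\qquad \lambda_L(W)=\|M_L(W)\|_W=\Big\|\sum_k(A_k)_W^2\Big\|.$$
For $v\ne0$, let $u$ be the unit vector along $W^{-1/2}v$. The directional leverage is
$$\lambda_L(W,v)=\sum_k\big|(I-uu^T)(A_k)_W\,u\big|^2\le\lambda_L(W).$$
We abbreviate $\lambda=\lambda_L(\Sigma)$.

These quantities do not depend on the basis. Each basis element contributes between $0$ and $W$ to $M_L(W)$, and between $0$ and $1/2$ to $\lambda_L(W,v)$. The same bounds therefore describe the effect of adding one target. The trace of $M_L(W)_W$ is $N$. For the space of all symmetric matrices, $\lambda_L(W)=(p+1)/2$ and $\lambda_L(W,v)=(p-1)/2$. Hence $N/p\le\lambda\le\min(N,(p+1)/2)$.

**Definition 2 (Portfolio loss).** A portfolio for the constraint vector $v\neq0$ is a vector $w$ with $w^Tv=1$. Its loss is the avoidable fraction of its variance:
$$\mathcal L(w;\Sigma,v)=1-\frac{1}{(v^T\Sigma^{-1}v)(w^T\Sigma w)}\in[0,1).$$
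The portfolio of an estimator is $w(\hat\Sigma)=\hat\Sigma^{-1}v/(v^T\hat\Sigma^{-1}v)$ if $\hat\Sigma\succ0$, and is arbitrary otherwise.

The global minimum variance portfolio corresponds to $v=(1,\dots,1)^T$. Leverages, relative errors and losses are unchanged by an invertible change of coordinates $x\mapsto Bx$, $v\mapsto Bv$, with all matrices transformed by congruence.

**Assumption 1 (Initial guess).** We know $W_0\succ0$ and $\kappa\ge3$ such that $\Sigma\preceq W_0\preceq\kappa\Sigma$.

Very crude bounds on the eigenvalues of $\Sigma$ are enough. For a failure probability $\delta\in(0,1/2]$ we put
$$\ell=\log\big(np\,\delta^{-1}\log\kappa\big).$$

**Assumption 2 (Moments).** The observations are i.i.d. with positive definite covariance $\Sigma\in L$. For a known $K\ge2$ and all symmetric $A$,
$$\operatorname{Var}(x_1^TAx_1)\le K\big[\operatorname{Tr}((A\Sigma)^2)+(\operatorname{Tr}A\Sigma)^2\big].$$

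The inequality holds with $K=2$ for Gaussian data. It also holds for linear images of independent variables with kurtosis at most $K+1$, and for Student vectors with $d>4$ degrees of freedom, with $K=2(d-2)/(d-4)$. An unknown mean is removed by passing to $(x_{2i}-x_{2i-1})/\sqrt2$, which preserves the assumption. For Gaussian data, orthogonal contrasts remove it at the cost of one observation.

The central step needs less than independence. Cut the sample into consecutive blocks of $m$ observations, with sample covariances $S_1,S_2,\dots$, and let
$$L_i=L+\operatorname{span}(S_1+\dots+S_{i-1}).$$
This is the space of multi-target linear shrinkage estimators built on the past.

**Assumption 3 (Linear forecasts).** There are a deterministic $\Sigma\succ0$ and a known $K\ge2$ such that, outside an event of probability $\delta_0$, the following holds for every block $i$. Conditionally on the earlier blocks, $S_i$ has a mean $\Sigma_i\in L_i$ with $\Sigma/K\preceq\Sigma_i\preceq\Sigma$, and for all symmetric $A$,
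$$\operatorname{Var}(\operatorname{Tr}AS_i)\le\frac Km\big[\operatorname{Tr}((A\Sigma_i)^2)+(\operatorname{Tr}A\Sigma_i)^2\big].$$

Assumption 2 implies Assumption 3 with $\delta_0=0$. Our last hypothesis is the classical Bayesian model behind linear shrinkage (Haff 1980; Gray et al. 2018).

**Assumption 4 (Random deviation from the targets).** The matrix $T\in L$ is positive definite, and the integer $\nu$ satisfies $n+p\le K_0\nu$. Both are unknown, and $K_0$ is known. The matrix $\Sigma^{-1}$ is Wishart with $\nu+p+1$ degrees of freedom and scale $(\nu T)^{-1}$, so that $\mathbb E\Sigma=T$. Given $\Sigma$, the observations are i.i.d. $\mathcal N(0,\Sigma)$.

## 3 Oracle and proposed estimator

When $\Sigma\in L$, the natural oracle is $\Pi_{L,\Sigma}S$, the projection in the metric of the true covariance. For Gaussian data the coordinates of its error in an orthonormal basis are uncorrelated, with variance $2/n$. Therefore
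$$\mathbb E\big[(\Pi_{L,\Sigma}S-\Sigma)_\Sigma^2\big]=\frac2n\,M_L(\Sigma)_\Sigma ,$$
which explains the role of $\lambda$. A *bona fide* estimator has to learn the metric, although $S$ may have rank far below $p$.

Let $\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$, applied to symmetric matrices through their eigenvalues.

**Definition 3 (Learned metric).** Put
$$\theta=\frac1{48K},\quad R=\big\lceil7\log\kappa\,\log(4p\log\kappa)\big\rceil,\quad g=\Big\lceil\theta^{-2}\log\frac{2pR}{\delta}\Big\rceil,\quad m=\Big\lfloor\frac n{Rg}\Big\rfloor .$$
Round $r=1,\dots,R$ uses the next $g$ blocks of size $m$. With $W=W_{r-1}$ and $Y_i=(\Pi_{L_i,W}S_i)_W$, it computes
$$U=K\,W^{1/2}\Big[\frac1{g\theta}\sum_i\psi(\theta Y_i)\Big]W^{1/2}+\frac W{24}+\frac K{96m}M_L(W),$$
$$W_r=3\big(W_0^{-1}+W^{-1}+U^{-1}\big)^{-1}.$$
If $U$ is not positive definite, set $W_r=W$. The learned metric is $W_R$.

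Each round thus shrinks a robust projection toward two further targets, the current metric and its leverage matrix. The second adds variance in the directions where the projection is unreliable. The procedure uses polynomially many linear solves and eigendecompositions, and does not need to know $\lambda$.

**Theorem 1 (Learning the metric).** *Under Assumptions 1 and 3, the following hold with probability at least $1-\delta-\delta_0$.*

1. *If $m\ge2K$, then $\Sigma\preceq W_r$ for all $r$.*
2. *If $m\ge256K^3(1+\lambda)$, then $\Sigma\preceq W_R\preceq16K\Sigma$.*

*The condition in part 2 is met when $n\ge CK^5(1+\lambda)\,\ell^2\log\kappa$.*

The idea of the proof is as follows. Suppose $W$ is much too large in $b$ directions. Its leverage may be large, but we show that the excess over a multiple of $\lambda$ has trace at most $4\lambda b$. The leverage target therefore obstructs progress in at most $b/128$ directions, while $W$ contracts in the others. The obstructed directions may change at each round, and a logarithmic potential shows that they eventually disappear.

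Part 1 needs no condition on $\lambda$. It bounds the variance of all portfolios simultaneously, including those chosen from the data.

**Definition 4 (Robust estimator).** Learn $W$ from the first $\lfloor n/2\rfloor$ observations. With the remaining $h$ observations, set
$$\hat\Sigma^{\rm rob}=W^{1/2}\Big[\frac1{h\theta'}\sum_i\psi\big(\theta'(\Pi_{L,W}\,x_ix_i^T)_W\big)\Big]W^{1/2},\qquad \theta'=\sqrt{\frac{\log(2p/\delta)}{hK(1+\lambda_L(W))}}.$$

**Theorem 2 (Relative error).** *Under Assumptions 1 and 2, if $n\ge CK^5(1+\lambda)\ell^2\log\kappa$, then with probability at least $1-2\delta$ the matrix $\hat\Sigma^{\rm rob}$ is positive definite and*
$$\|\hat\Sigma^{\rm rob}-\Sigma\|_\Sigma\le CK^{5/2}\sqrt{\frac{(1+\lambda)\log(2p/\delta)}n}.$$

This follows from one matrix deviation inequality in the learned metric. For Gaussian data, a further projection gives the exact constant.

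**Definition 5 (Efficient estimator).** Fix $\varepsilon\in(0,1]$. Let $W$ be $\hat\Sigma^{\rm rob}$ computed with $K=2$ on the first $\lfloor\varepsilon n/20\rfloor$ observations, or $W_0$ if that matrix is not positive definite. Let $S'$ be the sample covariance of the other observations. Set $\hat\Sigma^{\rm eff}=\Pi_{L,W}S'\in L$.

**Theorem 3 (Portfolio loss).** *Let the observations be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\in L$. Suppose that Assumption 1 holds and $n\ge C\varepsilon^{-3}(1+\lambda)\ell^2\log\kappa$. With probability at least $1-3\delta$, the matrix $\hat\Sigma^{\rm eff}$ is positive definite and $\|\hat\Sigma^{\rm eff}-\Sigma\|_\Sigma\le C\ell\sqrt{\lambda/n}$. Moreover, for every $v\neq0$,*
$$\mathbb E\,\mathcal L\big(w(\hat\Sigma^{\rm eff});\Sigma,v\big)\le(1+\varepsilon)\frac{2\lambda_L(\Sigma,v)}n+3\delta .$$

The proof bounds the loss by a quadratic form in the estimation error, with no additive remainder. When $L$ contains all symmetric matrices, the main term is $(p-1)/n$.

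For the converse, let $\mathcal B_\varepsilon=\{\Sigma'\in L:\|\Sigma'-\Sigma\|_\Sigma\le\varepsilon\}$. By Lemma 3, the leverage on $\mathcal B_{1/2}$ is within a constant factor of $\lambda$.

**Theorem 4 (Lower bounds).** *Fix any $L$, any positive definite $\Sigma\in L$ and any $n\ge1$. Let $\mathbb E_{\Sigma'}$ refer to $n$ i.i.d. $\mathcal N(0,\Sigma')$ observations. Estimators and portfolio rules may depend on $L$ and $\Sigma$.*

*(a) If $n\le c\lambda/\log p$, every estimator satisfies*
$$\sup_{\Sigma'\in\mathcal B_{1/2}}\mathbb E_{\Sigma'}\min\big(1,\|\hat\Sigma-\Sigma'\|_{\Sigma'}\big)\ge\frac1{30}.$$

*(b) Every estimator satisfies*
$$\sup_{\Sigma'\in\mathcal B_{1/2}}\mathbb E_{\Sigma'}\min\big(1,\|\hat\Sigma-\Sigma'\|^2_{\Sigma'}\big)\ge\frac{c\lambda}{n+\lambda\log p}.$$

*(c) For $0<\varepsilon\le1/20$ there is a prior $\pi$ on $\mathcal B_\varepsilon$ such that, for every $v\neq0$ and every portfolio rule $\hat w$,*
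$$\int\mathbb E_{\Sigma'}\mathcal L(\hat w;\Sigma',v)\,d\pi\ \ge\ (1-17\varepsilon)\,\frac{2\max\big\{\lambda_L(\Sigma,v),\ \int\lambda_L(\Sigma',v)\,d\pi\big\}}{n+128\,\varepsilon^{-2}\lambda\log(4p)}.$$

Parts (b) and (c) use the van Trees inequality with a prior adapted to the operator norm. Part (a) shows that the mean of a bounded estimator varies too slowly to follow the parameter.

Take $\delta=n^{-2}$ and let $\varepsilon\to0$ slowly. Theorems 3 and 4 then identify the optimal portfolio loss as $(2+o(1))\lambda_L(\Sigma,v)/n+O(n^{-2})$. This holds along every sequence of Gaussian problems with $\Sigma\in L$ and $n/((1+\lambda)\ell^2\log\kappa)\to\infty$, whatever the targets.

Under Assumption 4 the oracle is the posterior mean, which is a multi-target linear shrinkage estimator with unknown coefficients:
$$\Sigma^*=\frac n{\nu+n}S+\frac\nu{\nu+n}T .$$
Its portfolios minimize the posterior expected variance.

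**Definition 6 (Shrinkage estimator).** Split the sample into $F\ge4$ folds whose sizes differ by at most one. Let $S_f$ and $S_{-f}$ be the sample covariances of fold $f$ and of its complement. Learn a metric $W^{(f)}$ from the complement, with initial matrix $\sqrt K\,W_0$ and failure probability $\delta/(2n)$. Set
$$\hat\Sigma^{\rm shr}=\frac1F\sum_{f=1}^F\Pi_{L+\operatorname{span}(S_{-f}),\,W^{(f)}}\,S_f .$$

**Theorem 5 (Convergence to the shrinkage oracle).** *Suppose that Assumption 4 holds, and that Assumption 1 holds with $T$ in place of $\Sigma$. Let $\lambda=\lambda_L(T)$. There are $K$ and $C$, depending only on $K_0$, such that if $n\ge C(1+\lambda)\ell^2\max(F,\log\kappa)$, then with probability at least $1-\delta$,*
$$\|\hat\Sigma^{\rm shr}-\Sigma^*\|_{\Sigma^*}\le C\ell\sqrt{\frac{(1+\lambda)F}n}+\frac4F .$$

The point is that, once $\Sigma$ is integrated out, the conditional covariance of each block lies in $L_i$. Theorem 1 therefore applies. Letting $F\to\infty$ slowly gives convergence whenever $n/((1+\lambda)\ell^2\log\kappa)\to\infty$.

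## 4 Target set impact

This section consists of exact calculations rather than simulations.

### 4.1 Many targets and strong factors

The number of targets can be a poor measure of difficulty. Block-diagonal matrices with blocks of size $q$ have $N=p(q+1)/2$ but $\lambda=(q+1)/2$. A few very large eigenvalues are also harmless.

**Proposition 1 (Strong factors).** *If $\Sigma_0\succ0$ and $H\succeq0$ has rank at most $k$, then $\lambda_L(\Sigma_0+H)\le(2+4k)\lambda_L(\Sigma_0)$ for every $L$.*

Consider $\Sigma=D+B\Gamma B^T$, with unknown diagonal $D\succ0$, unknown $\Gamma\succeq0$, and $k$ known loadings in $B$, such as sector indicators. The diagonal matrices have leverage $1$ at $D$, and $\Gamma$ requires at most $k(k+1)/2$ more targets. Hence
$$\lambda\le2+4k+k(k+1)/2,$$
whatever $p$, $D$ and $\Gamma$.

### 4.2 Adding useless targets

Each added target raises the main term $2\lambda_L(\Sigma,v)/n$ by at most $1/n$. The next result uses the random Wishart targets of Oriol (2024), and shows that their price can be negligible or maximal.

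**Proposition 2 (Useless targets).** *Let $z$ be a unit vector with $v^Tz\ne0$, and let $\Sigma_\eta=I-(1-\eta)zz^T$. Let $L$ be spanned by $I$, $zz^T$ and $q\le p-1$ independent Wishart matrices $\mathcal W_p(I,p)$. Then*
$$\mathbb E\,\lambda_L(\Sigma_1,v)\le\frac32,\qquad \lim_{\eta\to0}\lambda_L(\Sigma_\eta,v)=\frac q2\quad\text{almost surely.}$$

At $\Sigma=I$, the main term with $p-1$ useless targets is at most $3/n$ on average. With one nearly riskless direction it tends to $(p-1)/n$, the value for no structure at all. By Theorem 4(c), no rule avoids this leading term throughout a neighbourhood in $L$.

### 4.3 The role of the metric

Let $L=\operatorname{span}(I,\operatorname{diag}(0,1,2))$ and $\Sigma=\operatorname{diag}(\eta,1+\eta,2+\eta)$, so that $\lambda\le1$. The Frobenius projection estimates $\eta$ by $(5S_{11}+2S_{22}-S_{33})/6$. For Gaussian data its relative mean squared error is at least $4/(9n\eta^2)$. It thus needs of order $\eta^{-2}$ observations, whereas Theorem 2 needs $\log(1/\eta)$ up to iterated logarithms.

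A wrong metric can also inflate the leverage. In $\mathbb R^{2q+1}$ with orthonormal basis $e_0,\dots,e_q,f_1,\dots,f_q$, let $L$ be spanned by $I$ and the matrices
$$q^{-1/2}(e_0e_i^T+e_ie_0^T)+f_if_i^T,\qquad 1\le i\le q.$$
Then $\lambda_L(I)\le2$. For $W=I+t\sum_if_if_i^T$, the whitened matrices lose their last term as $t\to\infty$, so $\liminf\lambda_L(W)\ge q/2$. Theorem 1 pays only for the leverage at the true covariance.

## 5 Limitations

The Frobenius theory of Oriol (2024) does not require $\Sigma$ to be related to the targets. Our results do, through Assumption 2, 3 or 4.

Closeness to $L$ in operator norm would not be enough. Let $L$ be spanned by $I$ and all $A\oplus(\gamma A\otimes I_d)$, with $A$ symmetric of size $q$, $0<\gamma<1$ and $d\gamma^2\ge q$. Then $\lambda_L(I)\le2$, and every $(I+A)\oplus I$ with $\|A\|\le1/2$ is within $\gamma/2$ of $L$. Yet estimating these matrices is the unstructured problem in dimension $q$, which is arbitrary.

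Our upper and lower bounds on the sample size differ by logarithms. We do not know whether the factor $\log\kappa$ is necessary. The numerical constants in Definition 3 are large and were chosen to keep the proof short. The exact portfolio constant is proved only for Gaussian data.

## 6 Conclusion

For a covariance in the span of the targets, the leverage determines, up to logarithms, the sample size needed for relative accuracy. For Gaussian data, efficient portfolios are computable in polynomial time from that same sample size on. This gives a criterion for comparing target sets whose spans contain $\Sigma$: the price of a target is the leverage it adds.

## Appendix: Theoretical proofs

### A.1 Preliminary lemmas

We use the Gaussian series inequality (Tropp 2012). Let $B_k$ be $d_1\times d_2$ matrices, let $\gamma_k$ be independent standard normal variables, and put $\sigma^2=\max(\|\sum B_kB_k^T\|,\|\sum B_k^TB_k\|)$. Then
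$$\mathbb P\Big(\Big\|\sum_k\gamma_kB_k\Big\|\ge t\Big)\le(d_1+d_2)\,e^{-t^2/2\sigma^2}. \tag{2}$$
Consequently the $L^q$ norm of $\|\sum\gamma_kB_k\|$ is at most $C\sigma\sqrt{q+\log(d_1+d_2)}$ for $q\ge1$.

For a nonnegative quadratic form $Q$ on $L$, write $\operatorname{tr}_WQ=\sum_kQ(A_k)$, where $(A_k)$ is orthonormal for $\langle\cdot,\cdot\rangle_W$. Diagonalizing two inner products simultaneously gives
$$|A|_{W'}^2\le s|A|_W^2\ \text{ on }L\quad\Longrightarrow\quad\operatorname{tr}_WQ\le s\operatorname{tr}_{W'}Q. \tag{3}$$
If $E$ is a centered random element of $L$, then $\mathbb EQ(E)$ is the trace of $Q$ against the covariance of $E$. So for fixed $\Gamma\in L$,
$$\mathbb E\langle E,A\rangle_W^2\le s\big(|A|_W^2+\langle\Gamma,A\rangle_W^2\big)\ \text{ on }L\quad\Longrightarrow\quad\mathbb EQ(E)\le s\big(\operatorname{tr}_WQ+Q(\Gamma)\big). \tag{4}$$

The first lemma is the martingale form of the argument of Minsker (2018), with the variance kept as a matrix.

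**Lemma 1.** *Let $Y_1,\dots,Y_g$ be adapted symmetric $p\times p$ matrices, with conditional means $\mu_i$ and finite conditional second moments $V_i=\mathbb E[Y_i^2\mid\mathcal F_{i-1}]$. For $\theta,t>0$, with probability at least $1-2pe^{-t}$,*
$$\pm\sum_i\big(\psi(\theta Y_i)-\theta\mu_i\big)\preceq\frac{\theta^2}2\sum_iV_i+tI .$$

*Proof.* For all real $y$ we have $e^{\psi(y)}\le1+y+y^2/2$. Since $\log B\preceq B-I$ for $B\succ0$,
$$\log\mathbb E\big[e^{\psi(\theta Y_i)}\mid\mathcal F_{i-1}\big]\preceq\theta\mu_i+\theta^2V_i/2.$$
Let $Z_j=\sum_{i\le j}(\psi(\theta Y_i)-\theta\mu_i-\theta^2V_i/2)$. By Lieb's theorem, $B\mapsto\operatorname{Tr}\exp(H+\log B)$ is concave for symmetric $H$. Jensen's inequality and the monotonicity of $\operatorname{Tr}\exp$ show that $\operatorname{Tr}e^{Z_j}$ is a supermartingale starting at $p$. By Markov's inequality, $Z_g\preceq tI$ with probability at least $1-pe^{-t}$. The other sign follows because $\psi$ is odd. ∎

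**Lemma 2.** *Let a random symmetric matrix $S$ have mean $\Gamma\in L$, with $0\preceq\Gamma\preceq W$. Suppose $\operatorname{Var}(\operatorname{Tr}AS)\le s[\operatorname{Tr}((A\Gamma)^2)+(\operatorname{Tr}A\Gamma)^2]$ for all symmetric $A$. Then $Y=(\Pi_{L,W}S)_W$ has mean $\Gamma_W$, and*
$$\mathbb EY^2\preceq(1+s)I+s\,M_L(W)_W.$$

*Proof.* Put $E=\Pi_{L,W}S-\Gamma$. For $A\in L$ we have $\langle E,A\rangle_W=\operatorname{Tr}(W^{-1}AW^{-1}(S-\Gamma))$. Its variance is at most $s[\operatorname{Tr}((A_W\Gamma_W)^2)+\langle\Gamma,A\rangle_W^2]$, and $\operatorname{Tr}((A_W\Gamma_W)^2)\le|A|_W^2$. Applying (4) to $Q(A)=|A_Wy|^2$ for each vector $y$ gives $\mathbb EE_W^2\preceq s(M_L(W)_W+\Gamma_W^2)$. Finally $\mathbb EY^2=\Gamma_W^2+\mathbb EE_W^2$ and $\Gamma_W^2\preceq I$. ∎

**Lemma 3 (Leverage in a wrong metric).** *Let $0\prec\Sigma\preceq W$, $\lambda=\lambda_L(\Sigma)$ and $a\ge1$. Suppose at most $b$ eigenvalues of $W_\Sigma$ exceed $a$. Then*
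$$M_L(W)_W\preceq2a^2\lambda I+M',\qquad M'\succeq0,\qquad \operatorname{Tr}M'\le4\lambda b .$$
*In particular, $\lambda_L(W)\le2a^2\lambda$ if $\Sigma\preceq W\preceq a\Sigma$.*

*Proof.* Choose coordinates with $\Sigma=I$. Let $P$ project onto the eigenvectors of $W$ with eigenvalue above $a$. In an eigenbasis of $W$ we have $|A|_W^2=\sum_{i,j}A_{ij}^2/(w_iw_j)$, so
$$|A|_W^2\ge a^{-2}\|(I-P)A(I-P)\|_F^2\ge a^{-2}\big(\|A\|_F^2-2\|PA\|_F^2\big).$$
On $L$ with the Frobenius inner product, the form $A\mapsto\|PA\|_F^2$ has trace $\operatorname{Tr}(PM_L(I))\le\lambda b$. At most $4\lambda b$ of its eigenvalues exceed $1/4$. The other eigenvectors span a subspace $L_0$ of codimension at most $4\lambda b$, on which $\|A\|_F^2\le2a^2|A|_W^2$.

Apply (3) on $L_0$ to $Q(A)=y^TAW^{-1}Ay\le|Ay|^2$. This gives
$$M_{L_0}(W)\preceq2a^2M_{L_0}(I)\preceq2a^2\lambda I\preceq2a^2\lambda W.$$
Let $L_0^\perp$ be the orthogonal complement of $L_0$ in $L$ for $\langle\cdot,\cdot\rangle_W$. Then $M_L(W)=M_{L_0}(W)+M_{L_0^\perp}(W)$, and $M'=M_{L_0^\perp}(W)_W$ has trace $\dim L_0^\perp\le4\lambda b$. ∎

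**Lemma 4 (Gaussian projection).** *Let $X$ have $h$ i.i.d. $\mathcal N(0,\Gamma)$ columns, with $\Gamma\preceq W$ and $\lambda_L(W)\le h$. Let $\Omega$ be a fixed symmetric $h\times h$ matrix. For $t\ge\log(2ph)$, with probability at least $1-e^{-t}$,*
$$\frac1h\big\|\Pi_{L,W}\big(X\Omega X^T-(\operatorname{Tr}\Omega)\Gamma\big)\big\|_W\le C\|\Omega\|\,t\sqrt{\lambda_L(W)/h}.$$

*Proof.* Take $W=I$, write $\Pi=\Pi_{L,I}$, and let $(A_k)$ be an orthonormal basis of $L$. By Markov's inequality it suffices to bound the $L^t$ norm.

By Jensen's inequality we may replace the mean by $X'\Omega X'^T$, where $X'$ is an independent copy of $X$. The matrices $U=(X+X')/\sqrt2$ and $V=(X-X')/\sqrt2$ are independent copies of $X$, and
$$\Pi(X\Omega X^T-X'\Omega X'^T)=2\sum_kA_k\operatorname{Tr}(U^TA_kV\Omega).$$
This is bilinear in $(U,V)$. Since $\Gamma\preceq I$, adding independent Gaussian matrices and using Jensen's inequality lets us take $U$ and $V$ standard.

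Given $V$, the coefficients $\operatorname{Tr}(U^TA_kV\Omega)$ form a Gaussian vector with covariance at most $\|\Omega\|^2\rho(V)^2I$, where
$$\rho(V)=\sup\{\|AV\|_F:\ A\in L,\ \|A\|_F=1\}.$$
By the same comparison and (2), the conditional $L^t$ norm is at most $C\|\Omega\|\rho(V)\sqrt{t\lambda_L(I)}$.

Now $\rho(V)$ is the norm of the Gaussian series $\sum_{j,i}V_{ji}B_{ji}$, where $B_{ji}:L\to\mathbb R^{p\times h}$ sends $A$ to $Ae_je_i^T$. We have $\sum B_{ji}^*B_{ji}=h\,\mathrm{Id}$, and $\sum B_{ji}B_{ji}^*$ is left multiplication by $M_L(I)$. So $\sigma^2=h$, and (2) bounds the $L^t$ norm of $\rho(V)$ by $C\sqrt{th}$. ∎

### A.2 Proof of Theorem 1

**The confidence bound.** Apply Lemma 1 in each round, with $t=\log(2pR/\delta)$. For this purpose replace $Y_i$ by $0$ whenever the conditions of Assumption 3 fail for block $i$; that event is determined by the past. With probability at least $1-\delta-\delta_0$, no replacement occurs and the lemma's conclusion holds in all rounds. We work on this event.

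Suppose that $m\ge2K$ and $W=W_{r-1}\succeq\Sigma$. Write $M=M_L(W)_W$. Since $M_{L_i}(W)_W\preceq M+I$, Lemma 2 gives $\mu_i=(\Sigma_i)_W$ and $V_i\preceq2I+(K/m)M$. Let $\bar\mu$ be the average of the $\mu_i$, so that $\Sigma_W/K\preceq\bar\mu\preceq\Sigma_W$. As $g\ge t/\theta^2$,
$$\pm\Big(\frac1{g\theta}\sum_i\psi(\theta Y_i)-\bar\mu\Big)\preceq2\theta I+\frac{\theta K}{2m}M=\frac1K\Big(\frac I{24}+\frac K{96m}M\Big).$$
By the definition of $U$,
$$\Sigma\preceq U\preceq K\Sigma+\frac W{12}+\frac K{48m}M_L(W). \tag{5}$$
Thus $W_0$, $W$ and $U$ all dominate $\Sigma$, and so does their harmonic mean $W_r$. Part 1 follows by induction. The harmonic mean also satisfies
$$W_r\preceq3W_0,\qquad W_r\preceq3W,\qquad W_r\preceq3U. \tag{6}$$

**Few obstructed directions.** Assume now that $m\ge256K^3(1+\lambda)$, and choose coordinates with $\Sigma=I$. Let $b$ be the number of eigenvalues of $W$ above $16K$. Lemma 3 gives $M\preceq512K^2\lambda I+M'$ with $\operatorname{Tr}M'\le4\lambda b$.

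Let $k$ be the number of eigenvalues of $M$ above $4m/K\ge1024K^2\lambda$. By Weyl's inequality, $M'$ has at least $k$ eigenvalues above $512K^2\lambda$, so $k\le b/128$. From (5) and (6),
$$W_r\preceq V+E\quad\text{and}\quad W_r\preceq6V,\qquad\text{where }V=3KI+\frac W2,\quad E\succeq0,\quad\operatorname{rank}E\le k. \tag{7}$$

**The potential.** Let $f(w)=\max(0,\log(w/(12K)))$ and $\Phi(W)=\operatorname{Tr}f(W)$. With $w_i$ the eigenvalues of $W$ and $c_*=\log(4/3)$, put
$$\Delta=\sum_i\min(f(w_i),c_*)\ge c_*b.$$
If $w\le12K$, then $f(3K+w/2)=0$. If $w>12K$, then $3K+w/2\le3w/4$. Hence $\Phi(V)\le\Phi(W)-\Delta$.

By (7), $(W_r)_V$ has at most $k$ eigenvalues above $1$ and none above $6$. Define $V'$ by letting $V'_V$ be $(W_r)_V$ with its eigenvalues below $1$ raised to $1$. Then $V'\succeq W_r$, $V'\succeq V$ and $\log\det V'-\log\det V\le k\log6$. The function $f$ is nondecreasing and $1$-Lipschitz in $\log w$. Comparing ordered eigenvalues gives
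$$\Phi(W_r)\le\Phi(V')\le\Phi(V)+k\log6\le\Phi(W)-\Delta+\frac{b\log6}{128}\le\Phi(W)-\frac\Delta2 .$$

Since $W\preceq3W_0\preceq3\kappa I$, every $f(w_i)$ is at most $\log\kappa$. So $\Delta\ge c_*\Phi(W)/\log\kappa$. As $c_*/2>1/7$,
$$\Phi(W_R)\le p\log\kappa\,\exp\Big(-\frac R{7\log\kappa}\Big)\le\frac14<c_* .$$
This gives $W_R\preceq16KI$. The last claim follows from $R\le C\ell\log\kappa$ and $g\le CK^2\ell$. ∎

### A.3 Proof of Theorem 2

By Theorem 1, $\Sigma\preceq W\preceq16K\Sigma$ with probability at least $1-\delta$. Condition on such a $W$. Lemma 3 gives $\lambda_L(W)\le512K^2\lambda$.

By Lemma 2, the matrices $(\Pi_{L,W}x_ix_i^T)_W$ have mean $\Sigma_W$ and second moment at most $2K(1+\lambda_L(W))I$. Lemma 1 with $t=\log(2p/\delta)$ gives, with probability at least $1-\delta$,
$$\|\hat\Sigma^{\rm rob}-\Sigma\|_W\le2\sqrt{K(1+\lambda_L(W))\,t/h}.$$
Since $\|\cdot\|_\Sigma\le16K\|\cdot\|_W$, the bound follows. The condition on $n$ makes it less than $1$, which gives positivity. ∎

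### A.4 Proof of Theorem 3

Choose coordinates with $\Sigma=I$. Put $\eta=\varepsilon/20$, and let $h\ge(1-\eta)n$ be the number of observations in $S'$. By Theorem 2, $\|W-I\|\le\eta$ with probability at least $1-2\delta$. Condition on such a $W$, and set
$$E=\hat\Sigma^{\rm eff}-I=\Pi_{L,W}(S'-I).$$
Rescaling $W$ does not change the projection. Lemmas 3 and 4, applied to $W/(1-\eta)$ with $t=\ell$, give $\|E\|\le C\ell\sqrt{\lambda/n}\le\eta$ with probability at least $1-\delta$. This is the first claim.

Rescale $v$ to a unit vector $u$, and let $P=I-uu^T$. Put $\beta=PEu$, and let $D$ be the compression of $I+E$ to $u^\perp$. When $\|E\|\le\eta$, the portfolio is $u-D^{-1}\beta$. Its loss satisfies
$$\mathcal L\le|D^{-1}\beta|^2\le(1-\eta)^{-2}|PEu|^2.$$

For $A\in L$,
$$\mathbb E\langle E,A\rangle_W^2=\frac2h\|W^{-1}AW^{-1}\|_F^2\le\frac{2|A|_W^2}{h(1-\eta)^2},\qquad \|A\|_F\le(1+\eta)|A|_W .$$
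Apply (4) with $\Gamma=0$, and then (3), to $Q(A)=|PAu|^2$. Here $\operatorname{tr}_IQ=\lambda_L(\Sigma,v)$. The loss is at most $1$ on the excluded events, so
$$\mathbb E\mathcal L\le\frac{(1+\eta)^2}{(1-\eta)^5}\,\frac{2\lambda_L(\Sigma,v)}n+3\delta .$$
The first factor is at most $1+\varepsilon$. ∎

### A.5 Proof of Theorem 4

Take $\Sigma=I$ and a Frobenius-orthonormal basis $(A_k)$ of $L$. For $\xi\in\mathbb R^N$, write $H=\sum_k\xi_kA_k$ and $\Sigma'=I+H$. We have $\|H\|\le|\xi|$, and $\|H\|\le\sqrt\lambda|\xi|$ by the Cauchy–Schwarz inequality. Define the cutoff
$$\chi_\varepsilon(\xi)=\min\big(1,(2-2\|H\|/\varepsilon)_+\big).$$
For $\|H\|\le\varepsilon\le1/2$, the Fisher information of the sample in direction $A$ is
$$\tfrac n2\operatorname{Tr}\big((\Sigma'^{-1}A)^2\big)\le\tfrac n2(1-\varepsilon)^{-2}\|A\|_F^2. \tag{8}$$

For (a) and (b), let $\hat H=\hat\Sigma-I$ if this has norm at most $1$, and $\hat H=0$ otherwise. On $\mathcal B_{1/2}$,
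$$\|\hat H-H\|\le\tfrac32\min\big(1,\|\hat\Sigma-\Sigma'\|_{\Sigma'}\big). \tag{9}$$

**Part (a).** Let $\xi\sim\mathcal N(0,\tau^2I)$, with $\tau$ chosen so that $\mathbb E\|H\|^2=1/64$. Since $\mathbb E\|H\|^2\ge\|\mathbb EH^2\|=\tau^2\lambda$, we have $\tau\le1/(8\sqrt\lambda)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|H\|\le\tau^2$. Hence $\mathbb E\|H\|\ge1/8-\tau$ and $\mathbb P(\|H\|>1/4)\le64\tau^2$.

Let $G(\xi)=\chi_{1/2}(\xi)\,\mathbb E_{\Sigma'}\hat H$, extended by zero outside $\mathcal B_{1/2}$. We have $\partial_k\mathbb E_{\Sigma'}\hat H=\mathbb E_{\Sigma'}[s_k\hat H]$, where the score $(s_k)$ has covariance at most $2nI$ by (8). For a unit vector $y$, Bessel's inequality gives
$$\sum_k\big|\mathbb E_{\Sigma'}[s_k\hat Hy]\big|^2\le2n\,\mathbb E_{\Sigma'}|\hat Hy|^2\le2n.$$
As $\chi_{1/2}$ is $4$-Lipschitz, $\sum_k(\partial_kG)^2\preceq(4n+32)I$ almost everywhere.

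The inequality of Pisier (1986) for Lipschitz maps into a normed space states that
$$\mathbb E\|G-\mathbb EG\|\le\frac\pi2\,\tau\,\mathbb E\Big\|\sum_k\gamma_k\,\partial_kG(\xi)\Big\|,$$
with $(\gamma_k)$ standard normal and independent of $\xi$. By (2), the right side is at most $C\tau\sqrt{n\log p}$.

Let $\rho=\sup_{\mathcal B_{1/2}}\mathbb E_{\Sigma'}\|\hat H-H\|$. Then
$$\mathbb E\|G-H\|\le\rho+\mathbb E\big[(1+\|H\|)\mathbf 1_{\|H\|>1/4}\big]\le\rho+9\tau.$$
Because $\mathbb EH=0$,
$$\tfrac18-\tau\le\mathbb E\|H\|\le\mathbb E\|G-\mathbb EG\|+2\,\mathbb E\|G-H\|\le2\rho+C\sqrt{n\log p/\lambda}.$$
If $n\log p\le c\lambda$ with $c$ small, this forces $\rho\ge1/20$. Part (a) follows from (9).

**A van Trees inequality.** We follow the argument of Gill and Levit (1995). Let $\varphi$ be the density of $\mathcal N(0,\tau^2I)$, now with $\tau^2=\varepsilon^2/(8\lambda\log 4p)$. Let $\pi$ have density proportional to $\varphi\chi_\varepsilon^2$. By (2), $\int\varphi\chi_\varepsilon^2\ge1/2$, so $\pi\le2\varphi$. The Fisher information of $\pi$ in a unit direction $e$ is at most
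$$8\int\big(\partial_e(\sqrt\varphi\,\chi_\varepsilon)\big)^2\le\frac4{\tau^2}+\frac{64\lambda}{\varepsilon^2}\le\frac{64\lambda\log4p}{\varepsilon^2}.$$
The prior score and the likelihood score are uncorrelated. By (8), their sum $(s_k)$ has covariance at most $\mathcal I$ times the identity, where
$$\mathcal I=\frac{n+128\,\varepsilon^{-2}\lambda\log4p}{2(1-\varepsilon)^2}.$$
The density of $\pi$ is Lipschitz and compactly supported. Take a smooth vector function $\zeta(\xi)$, a bounded estimator $\hat\zeta$ and fixed vectors $b_k$, not all zero. Integration by parts gives $\mathbb E[(\hat\zeta-\zeta)^T\sum_kb_ks_k]=\mathbb E\sum_kb_k^T\partial_k\zeta$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\hat\zeta-\zeta|^2\ge\frac{\big(\mathbb E\sum_kb_k^T\partial_k\zeta\big)^2}{\mathcal I\sum_k|b_k|^2}. \tag{10}$$

**Part (b).** Take $\varepsilon=1/2$ and a top unit eigenvector $y$ of $\sum_kA_k^2$. With $\zeta=Hy$, $\hat\zeta=\hat Hy$ and $b_k=A_ky$, inequality (10) gives $\mathbb E\|\hat H-H\|^2\ge\lambda/\mathcal I$. Now use (9).

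**Part (c).** Rescale $v$ to a unit vector $u$. Put $P=I-uu^T$, $b_k=PA_ku$ and $\lambda_v=\sum_k|b_k|^2=\lambda_L(\Sigma,v)$. Let $\beta=PHu$, and let $D$ be the compression of $\Sigma'$ to $u^\perp$.

The optimal portfolio for $\Sigma'$ is $u+\zeta$, where $\zeta=-D^{-1}\beta$ and $|\zeta|\le2\varepsilon$. Its variance $\sigma^2$ lies in $[1-\varepsilon,1+\varepsilon]$. Any portfolio $u+z$, with $z\perp u$, has variance $\sigma^2+(z-\zeta)^TD(z-\zeta)$. Let $\hat\zeta$ be the projection of $\hat w-u$ onto the ball of radius $2\varepsilon$. Then $|\hat\zeta-\zeta|\le\min(|\hat w-u-\zeta|,4\varepsilon)$, so
$$\mathcal L(\hat w;\Sigma',v)\ge\frac{1-\varepsilon}{(1+\varepsilon)(1+16\varepsilon^2)}\,|\hat\zeta-\zeta|^2. \tag{11}$$
Since $\pi\le2\varphi$, we have $\mathbb E|\beta|^2\le2\tau^2\lambda_v$. Hence
$$\lambda\,\mathbb E|\zeta|^2\le\varepsilon^2\lambda_v. \tag{12}$$

Differentiating $D\zeta+\beta=0$ gives $\partial_k\zeta=-D^{-1}(b_k+PA_k\zeta)$. Also $\sum_k|A_k\zeta|^2\le\lambda|\zeta|^2$. Therefore
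$$-\mathbb E\sum_kb_k^T\partial_k\zeta\ge\frac{\lambda_v}{1+\varepsilon}-\frac{\sqrt{\lambda_v\lambda}\;\mathbb E|\zeta|}{1-\varepsilon}\ge(1-3\varepsilon)\lambda_v .$$
With (10) and (11), and for $\varepsilon\le1/20$, this yields
$$\int\mathbb E_{\Sigma'}\mathcal L\,d\pi\ge(1-11\varepsilon)\,\frac{2\lambda_v}{n+128\,\varepsilon^{-2}\lambda\log4p}. \tag{13}$$
The case $\lambda_v=0$ of (13) is trivial.

It remains to compare the two directional leverages. By Definition 1, $\lambda_L(\Sigma',v)=\operatorname{tr}_{\Sigma'}Q$, where
$$Q(A)=\sigma^{-2}\min_{s\in\mathbb R}\big|\Sigma'^{-1/2}\big(A(u+\zeta)-su\big)\big|^2\le(1-\varepsilon)^{-2}|PA(u+\zeta)|^2 .$$
By (3),
$$\lambda_L(\Sigma',v)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\big(\sqrt{\lambda_v}+\sqrt\lambda\,|\zeta|\big)^2.$$
Minkowski's inequality and (12) then give $\lambda_v\ge(1-6\varepsilon)\int\lambda_L(\Sigma',v)\,d\pi$. Together with (13), this proves (c). ∎

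### A.6 Proof of Theorem 5

In this proof the constants depend on $K_0$. The hypothesis makes $n$ and $\nu$ larger than any fixed multiple of $\ell$ that we need.

**The predictive law.** For a set $J$ of observations, put $\nu'=\nu+|J|$. The posterior mean given these observations is
$$\Sigma_J^*=\Big(\nu T+\sum_{i\in J}x_ix_i^T\Big)\Big/\nu'.$$
Conditionally on them, any $m$ other observations form a matrix $X$ with density proportional to
$$\det\big(I+X^T(\nu'\Sigma_J^*)^{-1}X\big)^{-(\nu'+p+m+1)/2}.$$
The exponent is symmetric in $p$ and $m$, which gives the representation of Dickey (1967):
$$X\overset d=(\Sigma_J^*)^{1/2}Z\,\Omega^{1/2},\qquad\Omega=\nu'(GG^T)^{-1}. \tag{14}$$
Here $Z$ and $G$ are independent standard Gaussian matrices of sizes $p\times m$ and $m\times(\nu'+m+1)$. We use three facts, recalling that $m\le n\le K_0\nu'$.

1. We have $\mathbb E\Omega=I$ and, by von Rosen (1988),
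$$\operatorname{Cov}(\Omega_{ij},\Omega_{kl})=\frac{2\delta_{ij}\delta_{kl}+\nu'(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})}{(\nu'+1)(\nu'-2)}.$$
Thus $\mathbb E\operatorname{Tr}\Omega^2\le Cm$ and $\operatorname{Var}\operatorname{Tr}\Omega\le C$.
2. With probability at least $1-2e^{-t^2/2}$, the smallest singular value of $G$ is at least $\sqrt{\nu'+m}-\sqrt m-t$, and $\|Z\|\le\sqrt p+\sqrt m+t$ (Davidson and Szarek 2001). Thus $\|\Omega\|\le C$ and $\|Z\|^2\le C(n+p)$ outside an event of probability $2e^{-cn}$.
3. Each $\Omega_{ii}$ has the law of $\nu'/\chi^2_{\nu'+2}$. For $1\le t\le cn$, it follows that $|\operatorname{Tr}\Omega/m-1|\le C\sqrt{t/n}$ outside an event of probability $2me^{-t}$.

**Checking Assumption 3.** Apply (14) and fact 2 with $J=\emptyset$ and $m=n$. Outside an event of probability $2e^{-cn}$, we get $\sum_ix_ix_i^T\preceq C\nu T$. For $K$ large enough, it follows that
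$$T/\sqrt K\preceq\Sigma_J^*\preceq\sqrt K\,T\qquad\text{for all }J.$$

Now let $J$ consist of the blocks before block $i$. The conditional mean of $S_i$ is $\Sigma_J^*\in L_i$. By (14), the conditional variance of $\operatorname{Tr}AS_i$ is
$$\frac{2\,\mathbb E\operatorname{Tr}\Omega^2}{m^2}\operatorname{Tr}\big((A\Sigma_J^*)^2\big)+\frac{\operatorname{Var}\operatorname{Tr}\Omega}{m^2}\big(\operatorname{Tr}A\Sigma_J^*\big)^2 .$$
By fact 1, Assumption 3 holds for $K$ large, with reference matrix $\sqrt K\,T$ and $\delta_0=2e^{-cn}$. Leverage is invariant under rescaling. Theorem 1 therefore gives
$$\sqrt K\,T\preceq W^{(f)}\preceq16K^{3/2}T$$
for all folds, outside an event of probability $\delta/2+2ne^{-cn}$.

**One fold.** Let fold $f$ have size $h$, so that $n/(2F)\le h\le2n/F$. Condition on its complement $J$, and suppose that the bounds above on $\Sigma_J^*$ and $W=W^{(f)}$ hold. Put $\Gamma_f=\Sigma_J^*$ and $L'=L+\operatorname{span}(S_{-f})$.

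Then $\Gamma_f\in L'$ and $\Gamma_f\preceq W\preceq16K^2\Gamma_f$. Lemma 3 gives $\lambda_{L'}(W)\le1+512K^2\lambda\le h$. Use (14) and apply Lemma 4 conditionally on $\Omega$, with $t$ a large multiple of $\ell$. Together with facts 2 and 3, this gives
$$\|\Pi_{L',W}S_f-\Gamma_f\|_{\Gamma_f}\le\epsilon_1:=C\ell\sqrt{(1+\lambda)F/n}.$$
By a union bound, this holds for all folds with probability at least $1-\delta$.

**Averaging.** Let $\bar\Gamma$ be the average of the $\Gamma_f$. Averaging the matrix inequalities gives $\pm(\hat\Sigma^{\rm shr}-\bar\Gamma)\preceq\epsilon_1\bar\Gamma$.

Each observation is omitted exactly once, so the numerators of the $\Gamma_f$ average to $\nu T+(1-1/F)nS$. Their denominators lie between $(1-2/F)(\nu+n)$ and $\nu+n$. Hence
$$(1-1/F)\,\Sigma^*\preceq\bar\Gamma\preceq(1+4/F)\,\Sigma^*,$$
and $\|\hat\Sigma^{\rm shr}-\Sigma^*\|_{\Sigma^*}\le2\epsilon_1+4/F$. ∎

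### A.7 Proofs of Propositions 1 and 2

For Proposition 1, apply Lemma 3 with $\Sigma=\Sigma_0$, $W=\Sigma_0+H$, $a=1$ and $b=k$, and use $\|M'\|\le\operatorname{Tr}M'$. ∎

For Proposition 2, call the Wishart targets $G_1,\dots,G_q$. The law of $L'=\operatorname{span}(I,G_1,\dots,G_q)$ is invariant under rotations, so $\mathbb EM_{L'}(I)=\frac{q+1}pI\preceq I$. Adding $zz^T$ raises the directional leverage by at most $1/2$. This gives the first claim.

As $\eta\to0$, the unit vector along $\Sigma_\eta^{-1/2}v$ tends to $\pm z$. The space $\operatorname{span}(I,zz^T)$ is unchanged by whitening, so its directional leverage tends to $0$. Each of the $q$ other targets adds at most $1/2$, which gives the upper limit $q/2$.

For the lower limit, set $G_i'=G_i-(z^TG_iz)zz^T\in L$ and $y_i=(I-zz^T)G_iz$. Then
$$\sqrt\eta\,(G_i')_{\Sigma_\eta}\longrightarrow zy_i^T+y_iz^T.$$
The $y_i$ are almost surely linearly independent. The whitened span of the $G_i'$ thus converges to a space with orthonormal basis $(ze_j^T+e_jz^T)/\sqrt2$, where $e_1,\dots,e_q$ are orthonormal in $z^\perp$. Each basis element contributes $1/2$ to the directional leverage, and leverage is monotone in $L$. ∎
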